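# Training Time Limits Geometry-Preserving Sparsification in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishnagopal (2026) showed that spectral sparsification approximately preserves the Gram matrix of the embeddings of a graph neural network (GNN). During training, that guarantee deteriorates exponentially with the number of gradient steps. We determine how much of this loss a better sparsifier could avoid.

For a two-layer polynomial-filter GNN of width $d$, trained for $T$ steps on $n$ nodes, the worst-case number of edges needed to preserve the learned Gram matrix is of order
$$n\cdot\min\{n,\ dT,\ e^{\Theta(T)}\}.$$
The lower bound allows the sparsifier to see the features, the targets and the entire dense training run. In particular, there is a network with twelve weights, on a graph with $\Omega(n^2)$ edges, for which no single edge can be dropped, even if the others are reweighted.

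If the sparsifier does not see the initialization, the exponential cost is already necessary at width two. One-layer networks behave differently: with a small constant step size, $O(nT^3)$ edges suffice at every width.

## 1 Introduction

A graph is usually sparsified so that a network can be trained on it cheaply. The relevant guarantee therefore concerns the representation that training produces.

Krishnagopal (2026) proves that an $\varepsilon$-spectral sparsifier changes the embeddings of a polynomial-filter GNN, and their Gram matrix, by $O(\varepsilon)$ when the weights are fixed. Theorem 4 and Proposition 1 of that paper treat gradient descent, for one layer and for several. Both bound the parameter gap after $T$ steps by $\varepsilon e^{O(T)}$. With optimal spectral sparsifiers, this gives a budget of $ne^{O(T)}$ edges.

Exponential sensitivity of gradient descent would not by itself make this budget necessary. It would show that some sparsifier fails, whereas we need only one that succeeds. A sparsifier tuned to the data might also arrange for its errors to cancel. For a network of constant size, it has thousands of edge weights for every thousand nodes, and only $O(T)$ numbers to match.

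We show that cancellation can be impossible. In our instance, training inspects the nodes of a clique one after another. By convexity, every missing edge pushes one parameter in the same direction, and a saddle point turns that push into a different learned representation.

**Contributions.**

- We prove a lower bound of order $n\min\{n,dT,e^{cT}\}$ edges for two layers. It is tight up to a constant factor and the constant in the exponent.
- We give a dense graph from which no edge can be removed without changing the learned geometry.
- We show that hiding the initialization raises the cost at constant width from $nT$ to $n\min\{n,e^{\Theta(T)}\}$.
- We show that one layer needs only $O(nT^3)$ edges at any width. The exponential budget is thus avoidable for one layer and unavoidable for two.

**Relation to prior work.** Three lines of work are closest. First, spectral sparsifiers with $O(n/\varepsilon^2)$ edges exist (Batson et al., 2012), and this size is optimal (Carlson et al., 2019). That lower bound concerns preserving all cuts, so it does not apply to one training run. Babecki et al. (2023) preserve eigenspaces exactly. Reis and Rothvoss (2020), Jambulapati et al. (2023) and Lau et al. (2024) develop the discrepancy method that we use to impose linear constraints.

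Second, Sun et al. (2026) adapt sparsifiers to one propagation step and propose preserving Krylov spaces. Fitz-Gibbon et al. (2026) adapt them to diffusion on the graph. Cosentino et al. (2020) match gradients exactly by applying Carathéodory's theorem to the data, and Proposition 1(b) applies that idea to edges. We know of no earlier edge lower bound that grows with training time.

Third, our construction uses several familiar devices. Abbe and Sandon (2020) program gradient descent through its initialization. Amplification near a strict saddle is standard (see Jin et al., 2017). We also use the balance invariant of homogeneous networks (Du et al., 2018) and the classical formula for a B-spline as a difference of truncated powers.

## 2 Preliminaries and Main Results

### 2.1 Setup and Notation

Let $L$ be the combinatorial Laplacian of a weighted graph on $n$ nodes. The network is
$$H^{(0)}=X,\qquad H^{(k+1)}=\sigma_k\big(p_k(L)H^{(k)}W_k\big),\qquad Z=H^{(K)},$$
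where the polynomials $p_k$ have degree at most $D$. Its *width* is the largest number of columns of any $W_k$. The weights $\Theta=(W_0,\dots,W_{K-1})$ are trained by
$$\Theta^{t+1}=\Theta^t-\tfrac{\eta}{n}\nabla J(\Theta^t;L),\qquad J=\tfrac12\|Z-Y\|_F^2,\qquad 0<\eta\le1.$$
Constants $c,C$ depend only on $K$, the $p_k$, the $\sigma_k$ and $\eta$. We use a per-node normalization of the assumptions of Krishnagopal (2026).

**(A1) Smooth activations.** $\sigma_k(0)=0$, and $\sigma_k'$ is bounded and Lipschitz.

**(A2) Bounded data.** All rows of $X$ and $Y$ have Euclidean norm at most $1$.

**(A3) Bounded operator.** $\|L\|_2\le1$.

**(A4) Bounded iterates.** The run on $L$ has $\|W_k^t\|_2\le5$ for $t\le T$.

An *instance* is a tuple $(L,X,Y,\Theta^0)$ satisfying (A1)–(A4). A *sparsifier* is any reweighted subgraph with $\|\widetilde L\|_2\le2$. It is *$\varepsilon$-spectral* if $(1-\varepsilon)L\preceq\widetilde L\preceq(1+\varepsilon)L$. Tildes refer to the run on $\widetilde L$ from the same initialization. The Gram error is
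$$\mathrm{err}_t=\tfrac1n\|Z_tZ_t^\top-\widetilde Z_t\widetilde Z_t^\top\|_F.$$
For $0<\delta<1$ and $T\ge1$, let $\mathcal E_\delta(n,d,T)$ be the least $q$ such that every instance of width at most $d$ has a sparsifier with at most $q$ edges and $\mathrm{err}_T\le\delta$.

### 2.2 Sufficient Edge Budgets

We begin with the two upper bounds that our main result matches.

**Proposition 1 (Baseline budgets).**

(a) *There is a sparsifier with at most $Cne^{CT}/\delta^2$ edges, chosen without seeing $X$, $Y$ or $\Theta^0$, with $\mathrm{err}_t\le\delta$ for all $t\le T$.*

(b) *Every instance of width at most $d$ has a sparsifier with at most $n(2KDd(T+1)+1)$ edges such that $\widetilde\Theta^t=\Theta^t$ and $\widetilde Z_t=Z_t$ for all $t\le T$.*

Part (a) is Krishnagopal's bound, with constants checked to be independent of size and width. Both parts are proved in Appendix A.2.

### 2.3 Necessary Edge Budgets

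The lower bounds concern the network
$$Z=\sigma\big((I-L)\,\sigma(XW_0)\,W_1\big),\qquad
\sigma(x)=\begin{cases}x_+^2,&x\le1,\\2x-1,&x>1,\end{cases}\tag{1}$$
where $x_+=\max\{x,0\}$. It transforms the features and then propagates once. The activation is a multiple of the Huberized ReLU (see Chatterji et al., 2021).

**Theorem 1 (Edge lower bound).** *For the network (1) and any $\eta\in(0,1]$, there are $c,T_*>0$ with the following property. For all $n\ge10$, $d\ge2$ and $T\ge T_*$, there is an instance with four input features, width at most $d$, and at least $cn\min\{n,dT,e^{cT}\}$ edges, such that every sparsifier omitting at least an $e^{-cT}$ fraction of the edges satisfies*
$$\|Z_TZ_T^\top-\widetilde Z_T\widetilde Z_T^\top\|_F\ \ge\ \max\big\{cn,\ \|Z_TZ_T^\top\|_F\big\}.\tag{2}$$

In particular, the relative Gram distortion is at least $1$. The theorem has two consequences.

**Corollary 1 (Edge complexity of training).** *For the network (1), all $\delta<c$, and $n,d,T$ as above,*
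$$c\,n\min\{n,dT,e^{cT}\}\le\mathcal E_\delta(n,d,T)\le C\,n\min\{n,dT,\delta^{-2}e^{CT}\}.$$

**Corollary 2 (Incompressible graphs).** *For large $n$, there are instances with $\Omega(n^2)$ edges on which (2) holds for every sparsifier that omits even one edge. One may take either twelve weights and $T=n$, or width at most $n$ and $T=O(\log n)$.*

### 2.4 Unknown Initialization

A sparsifier used for preprocessing is fixed before the initial weights are drawn. This makes the exponential cost necessary even for narrow networks.

**Theorem 2 (Exponential cost at width two).** *For the network (1) with twelve weights, $n\ge10$ and $T\ge T_*$, there are a graph with at least $cn\min\{n,e^{cT}\}$ edges, data $X,Y$, and a distribution of initializations satisfying (A1)–(A4), with the following property. Every fixed sparsifier that omits at least half the edges satisfies (2) with probability at least $1/3$.*

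The sparsifier may depend on the data and on the distribution. By Proposition 1(a), this knowledge can improve only the constants. Appendix A.3 proves Theorems 1 and 2 and the corollaries.

### 2.5 One-Layer Training

**Theorem 3 (Polynomial cost for one layer).** *Let $K=1$ and $\eta\le\eta_0$, where $\eta_0>0$ depends only on the filter and the activation. Every instance, of any width and input dimension, has a sparsifier with at most $Cn(T^3+T^2/\delta^2)$ edges and $\mathrm{err}_t\le\delta$ for all $t\le T$.*

With one layer, the columns of $W$ train independently, and only $O(T^2)$ of them can amplify an error by more than a constant. We reproduce those exactly and control the others spectrally. The proof is in Appendix A.4.

## 3 The Hard Instance

### 3.1 Setup

The instance depends on positive integers $n,m,r,Q$, a real number $M$, and positions $j_1,\dots,j_r\in\{1,\dots,m\}$. We require
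$$2\le m\le n/5,\qquad \max\{M_0,m,r,Q\}\le M\le e^{c_0Q}.$$
The constants $M_0,c_0,c_1,c_2$ are fixed in Appendix A.5. Put
$$h=\frac{\log M}{Q},\quad \Lambda=M^{c_1},\quad \tau=\Lambda^{-5},\quad \beta=\frac{\tau M^7}{4},\quad \nu=\frac{\tau^2}{m},\quad \gamma=M^{-c_2}.$$
Then $1/M\le h\le c_0$.

**Graph and data.** Let $N=m\lfloor n/(5m)\rfloor\ge n/10$ and $\kappa(x)=(xn/(\eta N))^{1/8}$. Hidden units and output channels are both indexed by $0,\dots,r$. There are five groups of $N$ nodes.

| Group | Features | Target |
|---|---|---|
| Switch 1 | $\kappa(h)\,(1,0,0,0)$ | $\kappa(h)^4e_0$ |
| Switch 2 | $\kappa(h)\,(0,1,0,0)$ | $\kappa(h)^4e_0$ |
| Switch 3 | $\kappa(h)\,(1,1,0,0)$ | $0$ |
| Clock | $\kappa(\beta)\,(0,0,1,0)$ | $0$ |
| Probe, at position $j$ | $\kappa(\gamma)\,(1,0,1,j/m)$ | $0$ |

The probe nodes form $N/m$ cliques, each with positions $1,\dots,m$ and edge weights $1/m$. Thus $I-L$ averages over each clique. There are no other edges. Leftover nodes have zero features and targets.

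**Initialization.** Let $v_\ell$ be column $\ell$ of $W_0$, and write $W_1=(b_{\ell\ell'})$. With $k_\ell=2j_\ell+1$, set
$$v_0=\big(1+\tfrac{s_0}2,\ 1-\tfrac{s_0}2,\ -\tfrac12,\ 0\big),\qquad v_\ell=\big(-\tfrac1M,\ -\tfrac1M,\ \tfrac1M+\tau k_\ell,\ -2m\tau\big)\quad(\ell\ge1),$$
$$W_1=\begin{pmatrix}129^{-1/2}&-\nu\mathbf 1^\top\\0&I_r\end{pmatrix}.$$
The small offset $s_0$ is defined in (9). It does not depend on the sparsifier.

### 3.2 Training dynamics on the instance

The switch groups pose an XOR problem. Only unit $0$ is active on them, and it can fit group 1 or group 2 but not both. It starts near the saddle between these outcomes.

The clock group lowers $v_{\ell3}$ by about $\tau$ per step. The activation threshold of unit $\ell$ therefore passes one probe position every two steps. The probe nodes exert a force on the switch, and this force is smallest when the graph averages exactly.

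Call position $j$ *inspected* if $j_\ell-Q<j\le j_\ell$ for some $\ell$. A sparsifier *damages* a clique if it omits an edge at an inspected position of that clique.

**Proposition 2 (Missing edges are detected).** *There is a constant $C_0\le M_0/2$ such that the following holds. The instance satisfies (A1)–(A4) up to time $M^2$. If a sparsifier damages at least a $1/M$ fraction of the cliques, then*
$$\|Z_tZ_t^\top-\widetilde Z_t\widetilde Z_t^\top\|_F\ge\max\{hn,\|Z_tZ_t^\top\|_F\}\qquad\text{for }C_0Q\le t\le M^2.$$
*This remains true if every iterate of either run, including the first, is displaced by an arbitrary vector of norm at most $\gamma^2$.*

The proof is in Appendix A.5. Taking $M=e^{c_0Q}$ makes $h$ constant and gives Theorem 1.

When $Q\ge C\log n$, we may instead take $M=\max\{M_0,n,Q\}$. One missing inspected edge then causes relative distortion at least $1$, even under inverse-polynomial noise. So the obstruction does not require exponentially precise arithmetic.

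## 4 Conclusion

For two-layer networks, each gradient step can cost $\Theta(d)$ edges per node, until the budget reaches the spectral bound or $n^2$. The exponential in the multilayer guarantee of Krishnagopal (2026) cannot be removed at large width, or when the initialization is unknown. For one layer, a sparsifier adapted to the run removes it.

**Limitations:** The instances are designed worst cases on disconnected graphs. They use one activation, a constant first filter and a chosen initialization. We do not treat degree renormalization after sparsification, added edges or Gaussian initialization. Proposition 1(b) and Theorem 3 use the dense run, so they do not give faster training algorithms. We do not know whether the exponent $3$ is optimal.

**Broader impact:** A sparsifier that is accurate at fixed weights can still change what is learned. This matters when embeddings are used for interpretation.

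## References

- E. Abbe and C. Sandon. On the universality of deep learning. NeurIPS, 2020.
- C. Babecki, S. Steinerberger and R. Thomas. Spectrahedral geometry of graph sparsifiers. arXiv:2306.06204, 2023.
- J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
- C. Carlson, A. Kolla, N. Srivastava and L. Trevisan. Optimal lower bounds for sketching graph cuts. SODA, 2019.
- N. Chatterji, P. Long and P. Bartlett. When does gradient descent with logistic loss find interpolating two-layer networks? JMLR, 2021.
- F. Cosentino, H. Oberhauser and A. Abate. Carathéodory sampling for stochastic gradient descent. arXiv:2006.01819, 2020.
- S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS, 2018.
- E. Fitz-Gibbon, M. Jerdee, Y. Zhang, R. Braun and C. Moore. Dynamics-preserving graph sparsification. arXiv:2611.23176, 2026.
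- A. Jambulapati, V. Reis and K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. arXiv:2305.08434, 2023.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle points efficiently. ICML, 2017.
- S. Krishnagopal. Spectral graph sparsification preserves representation geometry in graph neural networks. arXiv:2605.01136, 2026.
- L. C. Lau, R. Wang and H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.
- V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. SODA, 2020.
- J. Z. Sun, Z. Wang and K. Xu. Feature-aware edge sampling for approximate one-step Laplacian propagation. arXiv:2611.16169, 2026.

## A Proofs

### A.1 Auxiliary bounds

Put $U_k=p_k(L)H^{(k)}W_k$ and $\Delta_K=Z-Y$. Backpropagation reads
$$G_k=\Delta_{k+1}\odot\sigma_k'(U_k),\qquad \Delta_k=p_k(L)G_kW_k^\top,\qquad \nabla_{W_k}J=(H^{(k)})^\top p_k(L)G_k.\tag{3}$$
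For an $\varepsilon$-spectral sparsifier, $\|p_k(L)-p_k(\widetilde L)\|_2\le C\varepsilon$ (Krishnagopal, 2026, Theorem 1).

**Lemma 1 (Size-free bounds).** *Let $\widetilde L$ be $\varepsilon$-spectral, $\|W_k\|_2\le5$ and $\|\Theta-\widetilde\Theta\|_F\le1$. Put $\zeta=\varepsilon+\|\Theta-\widetilde\Theta\|_F$. Then the two gradients, and the two Gram matrices, differ by at most $Cn\zeta$ in Frobenius norm.*

*Proof.* The absolute row sums of a Laplacian are twice its diagonal entries, hence at most twice its operator norm. So all filters have bounded absolute row sums. By induction, all rows of $H^{(k)},U_k,G_k,\Delta_k$ have norm at most $C$ in both networks. Their Frobenius norms are therefore at most $C\sqrt n$.

Replacing one factor at a time in the forward recursion shows that $H^{(k)}$ and $U_k$ change by at most $C\sqrt n\zeta$. The same follows for $G_k$ and $\Delta_k$ from (3), because the entries of $\Delta_{k+1}$ are bounded and $\sigma_k'$ is bounded and Lipschitz. Each gradient block, and the Gram matrix, is a product of two factors of norm $O(\sqrt n)$ that change by $O(\sqrt n\zeta)$. ∎

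We next use Theorem 1.1 of Lau et al. (2024). Let $A_1,\dots,A_q$ be symmetric $n\times n$ matrices with $\sum|A_i|\preceq I$, and let $\mathcal H\subseteq\mathbb R^q$ be a subspace of dimension at least $4q/5$. Then some $x\in[-1,1]^q\cap\mathcal H$ has $\Omega(q)$ coordinates equal to $\pm1$ and $\|\sum x_iA_i\|_2\le16\sqrt{n/q}$. The following lemma is the usual iteration of this result.

**Lemma 2 (Constrained sparsifiers).** *For every subspace $V\subseteq\mathbb R^n$ and $0<\varepsilon<1$, there is an $\varepsilon$-spectral sparsifier with $O(n\dim V+n/\varepsilon^2)$ edges and $\widetilde L=L$ on $V$.*

*Proof.* Suppose the current Laplacian $L'=\sum_eL_e$ has $q\ge q_0:=5n\dim V+Cn/\varepsilon^2$ edges. Apply the theorem to $A_e=L'^{\dagger/2}L_eL'^{\dagger/2}$. Take $\mathcal H$ to be the set of $x$ for which $\sum x_eL_e$ vanishes on $V$, which has codimension at most $n\dim V$.

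After possibly negating $x$, the Laplacian $\sum(1+x_e)L_e$ omits a constant fraction of the edges. It agrees with $L'$ on $V$ and approximates it within a factor $1\pm16\sqrt{n/q}$. Repeat until $q<q_0$. The errors sum geometrically to $O(\sqrt{n/q_0})\le\varepsilon/2$. ∎

### A.2 Proof of Proposition 1

(a) By Lemma 1, $\zeta_t=\varepsilon+\|\Theta^t-\widetilde\Theta^t\|_F$ satisfies $\zeta_{t+1}\le(1+C)\zeta_t$ and $\mathrm{err}_t\le C\zeta_t$ as long as $\zeta_t\le1$. Apply Lemma 2 with $V=0$ and $\varepsilon=\delta e^{-C'T}$ for a large $C'$.

(b) By (3), the dense run applies filters only to the columns of $H^{(k)}W_k$ and $G_k$. Let $V$ be spanned by the vectors $L^iv$, where $0\le i<D$ and $v$ is such a column at a time $t\le T$. Then $\dim V\le2KDd(T+1)$.

Require that $\widetilde L=L$ on $V$ and that all weighted degrees be unchanged. These are at most $n(\dim V+1)$ linear equations in nonnegative edge weights, and the original weights solve them. By Carathéodory's theorem for cones, some solution has at most that many nonzero weights. The degree constraints give $\|\widetilde L\|_2\le2$.

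Induction on $i$ gives $\widetilde L^iv=L^iv$ for $i\le D$. Hence every step of the sparse computation equals the corresponding dense step. ∎

### A.3 Proofs of Theorems 1 and 2 and Corollaries 1 and 2

Put $Q=\lfloor T/C_0\rfloor$ and $M=e^{c_0Q}$, so that $h=c_0$. For $T\ge T_*$ we have $M\ge\max\{M_0,Q,e^{cT}\}$ and $C_0Q\le T\le M^2$.

*Theorem 1.* Take
$$m=\min\{\lfloor n/5\rfloor,(d-1)Q,\lfloor M\rfloor\},\qquad r=\lceil m/Q\rceil,\qquad j_\ell=\min\{\ell Q,m\}.$$
The width is $r+1\le d$, and every position is inspected. There are $N(m-1)/2\ge nm/40$ edges. Omitting a $1/M$ fraction of them damages at least that fraction of the cliques, so Proposition 2 applies. ∎

*Corollaries.* Corollary 1 combines Theorem 1, Proposition 1 and the trivial bound $n^2$, after decreasing $c$. For Corollary 2, take $(d,T)=(2,n)$ or $(n,\lceil 2c^{-1}\log n\rceil)$. In both cases $e^{-cT}\le n^{-2}$ for large $n$. At width two there are $4\cdot2+2\cdot2=12$ weights. ∎

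*Theorem 2.* Take $m=\min\{\lfloor n/5\rfloor,\lfloor M\rfloor\}$ and $r=1$, and draw $j_1$ uniformly. Only the initialization depends on $j_1$.

Let $\pi_j$ be the fraction of cliques in which position $j$ has lost an edge. If half the edges are omitted, at least half the probe nodes lose an edge, so $\mathbb E\pi_{j_1}\ge1/2$. Thus $\Pr[\pi_{j_1}\ge1/M]\ge1/2-1/M\ge1/3$. On this event, Proposition 2 applies. ∎

### A.4 Proof of Theorem 3

Let $\Phi=p_0(L)X$. A column $w$ of $W$, with target column $y$, follows gradient descent with step $\eta$ on
$$g(w)=\tfrac1{2n}\|\sigma_0(\Phi w)-y\|^2,$$
independently of the other columns. Along the dense run, define
$$\rho_t=\frac{\|Xw^t\|+\|y\|}{\sqrt n},\qquad R=\sum_{t\le T}\rho_t.$$
By (A2) and (A4), the sum of $\rho_t^2$ over columns is at most $C$. By Minkowski's inequality, the sum of $R^2$ over columns is at most $CT^2$. So at most $CT^2$ columns have $R>1$.

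Form $V$ as in Appendix A.2 from these columns only. Then $\dim V\le CT^3$. Apply Lemma 2 with $\varepsilon=c\delta/T$. This gives the claimed number of edges and reproduces these columns exactly.

Now fix a column with $R\le1$, and let $\xi_t=w^t-\widetilde w^t$. We use four bounds:

- The rows $\widetilde\varphi_i$ of $\widetilde\Phi$ have norm at most $C$.
- $\|\Phi-\widetilde\Phi\|_2\le C\varepsilon\sqrt n$.
- $\|(\Phi-\widetilde\Phi)w^t\|\le C\varepsilon\sqrt n\rho_t$.
- $\|\sigma_0(\Phi w^t)-y\|\le C\sqrt n\rho_t$.

In $\nabla g=\frac1n\Phi^\top[(\sigma_0(\Phi w)-y)\odot\sigma_0'(\Phi w)]$, replace one factor at a time. For the last factor, use the row bound and Cauchy–Schwarz. This gives
$$\|\nabla g(w^t)-\nabla\widetilde g(w^t)\|\le C\varepsilon(\rho_t+\rho_t^2)\le C\varepsilon\rho_t.$$

The locally Lipschitz function $(\sigma_0-y_i)\sigma_0'$ has derivative $(\sigma_0')^2+(\sigma_0-y_i)\sigma_0''$ almost everywhere. Average its two terms between $\widetilde\varphi_i^\top w^t$ and $\widetilde\varphi_i^\top\widetilde w^t$ to obtain
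$$\nabla\widetilde g(w^t)-\nabla\widetilde g(\widetilde w^t)=\frac1n\sum_i(\alpha_i+\alpha_i')\widetilde\varphi_i\widetilde\varphi_i^\top\xi_t.$$
Here $0\le\alpha_i\le C$ and $|\alpha_i'|\le C(|\widetilde\varphi_i^\top w^t|+|y_i|+\|\xi_t\|)$.

The $\alpha_i$ contribute a bounded positive semidefinite matrix $B$, so $\|I-\eta B\|_2\le1$ for $\eta\le\eta_0$. The $\alpha_i'$ contribute a matrix of norm at most $C(\rho_t+\|\xi_t\|)$. Therefore
$$\|\xi_{t+1}\|\le(1+C\rho_t+C\|\xi_t\|)\|\xi_t\|+C\varepsilon\rho_t.$$
While $\|\xi_t\|\le1/T$, the product of the growth factors is at most $e^{C(R+1)}\le e^{2C}$. For small $c$, induction gives $\|\xi_t\|\le C'\varepsilon R\le1/T$ for all $t\le T$.

Summing squares over columns gives $\|W^t-\widetilde W^t\|_F\le C\varepsilon T$. Lemma 1 then gives $\mathrm{err}_t\le\delta$. ∎

### A.5 Proof of Proposition 2

We take $c_0$ sufficiently small in terms of $\eta$. We then choose $c_1,C_1,c_2,C_0,M_0$ sufficiently large, in that order.

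**Decomposition of the loss.** Write $\theta=(u_1,u_2,a)=(v_{01},v_{02},b_{00})$, and let $\chi$ collect the other weights. Let $\Omega$ be the open convex set on which all weights lie in $(-4,4)$ and
$$v_{03}<0,\qquad v_{\ell1},\,v_{\ell2},\,b_{0\ell}<0\quad(\ell\ge1).$$
We have $\kappa(h)^8\le10c_0/\eta$. For $c_1\ge10$ we also have $\kappa(\gamma)\le\kappa(\beta)=O(M^{-5})$. So all preactivations on $\Omega$ are below $1$, and $\sigma$ acts as $x\mapsto x_+^2$.

The sign conditions turn off all units and channels $\ell\ge1$ on the switch nodes, and turn off unit $0$ on the clock nodes. By homogeneity, for any sparsifier, including $L$ itself,
$$\frac\eta nJ=hA(\theta)+\beta J_{\rm cl}(\chi)+\gamma J_{\rm pr}(\theta,\chi)\qquad\text{on }\Omega.\tag{4}$$
The three terms are
$$A=\tfrac12\big[(z_1-1)^2+(z_2-1)^2+z_3^2\big],\qquad z=a_+^2\big((u_1)_+^4,\ (u_2)_+^4,\ (u_1+u_2)_+^4\big),$$
$$J_{\rm cl}=\frac12\sum_{\ell'=0}^r\Big(\sum_{\ell\ge1}b_{\ell\ell'}(v_{\ell3})_+^2\Big)_+^4,\qquad
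J_{\rm pr}=\frac1{2N}\sum_{i,\ell}(y_{i\ell})_+^4.$$
Here $(y_{i\ell})=\widetilde S\,(X_{\rm pr}W_0)_+^2\,W_1$, with the square taken entrywise. The matrix $\widetilde S$ is $I-\widetilde L$ on the probe nodes, and $X_{\rm pr}$ has rows $(1,0,1,j/m)$.

Only $J_{\rm pr}$ depends on the graph, and it is an average over cliques. Each clique term, like $J_{\rm cl}$, is built from the map $x_+^2$ and a fixed number of products of matrices with bounded entries and dimensions at most $M+1$. We can therefore fix an absolute $c_1\ge10$ such that, on $\Omega$, both functions, their gradient norms and the Lipschitz constants of their gradients are at most $\Lambda$.

**The switch.** Let $\theta_*=(1,1,129^{-1/2})$, $A_*=128/129$ and $s=u_1-u_2$.

On the plane $s=0$ we have $A=1-2z_1+129z_1^2\ge A_*$, with equality at $\theta_*$. By symmetry, $\theta_*$ is a critical point and $(1,-1,0)$ is an eigenvector of $\nabla^2A(\theta_*)$. Differentiating twice gives the eigenvalue $-\lambda$, where
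$$\lambda=\tfrac4{129}\big(3-\tfrac7{129}\big)\in(0,0.1).$$
The Hessian is positive semidefinite on the orthogonal plane.

**Lemma 3 (Escape from the saddle).** *There are absolute constants $\alpha,C>0$ with the following property. Suppose $h\le\alpha$, $\|\theta_0-\theta_*\|\le\alpha$ and $E_0:=A_*-A(\theta_0)>0$. Consider a finite sequence*
$$\theta_{t+1}=\theta_t-h\nabla A(\theta_t)+\xi_t,\qquad \|\xi_t\|\le\alpha h\sqrt{E_0},\qquad \textstyle\sum_t\|\xi_t\|\le\alpha.$$
*It stays in $[-3,3]^3$. For $t\ge Ch^{-1}\log(1/E_0)$, the vector $z(\theta_t)$ is within $0.02$ of $(1,0,0)$ if $s(\theta_0)>0$, and within $0.02$ of $(0,1,0)$ if $s(\theta_0)<0$.*

*Proof. Critical points.* For $a\le0$ we have $A=1$. For $a>0$ we have $A=F(\sqrt a\,u)$, where $F(x)=A(x,1)$. The critical points of $F$ satisfy
$$(1-z_i)(x_i)_+^3=(x_1+x_2)_+^7,\qquad i=1,2.$$
Assume $x_1\ge x_2$. If $x_1\le0$, then $F=1$. If $x_1>0\ge x_2$, then $z=(1,0,0)$ and $F=1/2$.

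If $x_2>0$, put $\varrho=x_2/x_1\le1$. The equations become
$$1-z_1=z_1(1+\varrho)^7=(1-z_2)\varrho^3.$$
They give, in turn, $z_1\le1/2$, $\varrho\ge1/2$ and $z_1<3/7$. The function $(1-z)z^{3/4}$ is strictly increasing on $[0,3/7]$ and takes equal values at $z_1$ and $z_2$. So $z_1=z_2=1/129$. This critical point is nondegenerate by the computations before the lemma.

Let $\delta_1=10^{-4}$, and consider the compact set of $\theta\in[-4,4]^3$ with $\frac12+\delta_1\le A\le A_*$. On it, $a$ is bounded away from $0$ and $\nabla_uA=\sqrt a\,\nabla F$. Nondegeneracy near the saddle of $F$, and compactness elsewhere, give an absolute $c'>0$ such that on this set
$$\|\nabla A\|^2\ge c'(A_*-A).\tag{5}$$

*Descent.* Put $E_t=A_*-A(\theta_t)$. We prove by induction that $\theta_t\in[-3,3]^3$ and $E_t\ge E_0$. The next step has length $O(\alpha)$, so it stays in $[-4,4]^3$, where $\nabla A$ is Lipschitz. For small $\alpha$ and $0\le\omega\le1$,
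$$A\big(\theta_t+\omega(\theta_{t+1}-\theta_t)\big)\le A(\theta_t)+\omega\Big(-\frac h2\|\nabla A(\theta_t)\|^2+\frac2h\|\xi_t\|^2\Big).\tag{6}$$
The error term $2\|\xi_t\|^2/h$ is at most $2\alpha^2hE_0$. There are two cases.

- If $A(\theta_t)\ge\frac12+\delta_1$, then (5) gives $E_{t+1}\ge(1+c'h/4)E_t$.
- Otherwise, $A(\theta_{t+1})\le\frac12+2\delta_1$.

In both cases $E_{t+1}\ge E_0$, and $A<A_*$ along the whole step. So the step does not meet the plane $s=0$, and the sign of $s$ is preserved.

*Boundedness.* The function $\mathcal I=u_1^2+u_2^2-2a^2$ satisfies $\nabla\mathcal I\cdot\nabla A=0$. In one step it therefore changes by $O(\|\xi_t\|+h^2\|\nabla A(\theta_t)\|^2)$. Summing (6) shows that its total change is $O(\alpha)$, so $1\le\mathcal I\le3$.

If $u_i\ge2$, then $a^2\ge1/2$ and $z_i\ge8$, contradicting $A<1$. Hence $u_1,u_2<2$. It follows that $\partial_{u_i}A=0$ whenever $u_i\le-2$, so $u_i\ge-2-O(\alpha)\ge-3$. Finally, $2a^2\le17$. This closes the induction.

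*Outcome.* By the two cases above, $A\le\frac12+2\delta_1$ at all times after $Ch^{-1}\log(1/E_0)$. Suppose $u_1>u_2$. If $u_2>0$, then $z_3\ge z_1+15z_2$, and
$$2A\ge\big[(z_1-1)^2+z_1^2\big]+\big[(z_2-1)^2+225z_2^2\big]\ge\tfrac12+\tfrac{225}{226},$$
a contradiction. So $z_2=0$ and $\|z-(1,0,0)\|^2=2A-1\le0.02^2$. The other sign is symmetric. ∎

**The force on the switch.** Define a reference path $\bar\Theta^t=(\theta_*,\bar\chi_t)$. It starts at the initial value of $\chi$ and follows
$$\bar\chi_{t+1}=\bar\chi_t-\beta\nabla J_{\rm cl}(\bar\chi_t).$$
This path does not depend on the graph. Only $v_{\ell3}$ and $b_{\ell\ell'}$ with $\ell,\ell'\ge1$ move, since the derivatives in the $b_{\ell0}$ vanish when these are all zero. For $t\le M^2$,
$$\|\bar\chi_t-\bar\chi_0\|\le\beta\Lambda M^2\le\tau\Lambda^2,\qquad
\|\bar\chi_t-\bar\chi_0+t\beta\nabla J_{\rm cl}(\bar\chi_0)\|\le\tau^2\Lambda^4.\tag{7}$$
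In particular, the path stays in $\Omega$. Let $\widetilde f_t=-\partial_{u_1}J_{\rm pr}(\bar\Theta^t)$, and let $f_t$ be its value on the dense graph. Note that $\partial_{u_2}J_{\rm pr}=0$.

**Lemma 4 (Errors cannot cancel).** *Every sparsifier satisfies $\widetilde f_t\ge f_t$ for all $t\le M^2$. If it damages at least a $1/M$ fraction of the cliques, then $\sum_{t<4Q}(\widetilde f_t-f_t)\ge\tau^9$.*

*Proof.* On the reference path, unit $0$ has value $1/4$ at every probe node, with derivative $1$ in $u_1$. Since $\widetilde S\mathbf1=\mathbf1$, we get $\partial_{u_1}y_{i\ell}=b_{0\ell}$ and $y_{i0}=a/4$. With $\psi(y)=y_+^3$, this gives
$$\widetilde f_t=\frac{2\nu}N\sum_i\sum_{\ell\ge1}\psi(y_{i\ell})-\frac{a^4}{32}.$$

Fix a clique and a channel $\ell\ge1$. Let $g\in\mathbb R^m$ be the input to this channel from units $1,\dots,r$ before propagation, so that $y_{i\ell}=(\widetilde Sg)_i-\nu/4$. Let $S$ be the averaging matrix.

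On the dense graph, all $y_{i\ell}$ equal a common value $\bar y$. On the sparsifier they equal $\bar y+x_i$, where $x=(\widetilde S-S)g$. Symmetry of $\widetilde S$ gives $\sum_ix_i=0$. So this clique and channel contribute
$$\frac{2\nu}N\sum_i\big[\psi(\bar y+x_i)-\psi(\bar y)-\psi'(\bar y)x_i\big]\tag{8}$$
to $\widetilde f_t-f_t$. Each bracket is nonnegative by convexity, which proves the first claim.

For an integer $k$, define $\phi_k\in\mathbb Z^m$ by $\phi_k(j)=(k-2j)_+^2$. Initially,
$$\beta\,\partial J_{\rm cl}/\partial v_{\ell3}=4\beta v_{\ell3}^7=\tau(1+\tau Mk_\ell)^7.$$
By (7), for $t<4Q$, the preactivation of unit $\ell$ at position $j$ is $\tau(k_\ell-t-2j+O(\tau\Lambda^4))$. The lower right block of $W_1$ is within $\tau\Lambda^2$ of $I_r$. Hence
$$\|\tau^{-2}g-\phi_{k_\ell-t}\|_\infty=O(M\tau\Lambda^4)\le\frac1{100m}.$$

Third differences annihilate quadratics, so for $1\le j\le m$,
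$$\phi_{2j+1}-3\phi_{2j}+3\phi_{2j-1}-\phi_{2j-2}=e_j.$$
Suppose the edge $ij$ is omitted, where $j_\ell-Q<j\le j_\ell$. Then $(\widetilde S-S)_{ij}=-1/m$. So some $k\in\{2j-2,\dots,2j+1\}$ satisfies
$$|((\widetilde S-S)\phi_k)_i|\ge\frac1{8m}.$$
The time $t=k_\ell-k$ lies in $[0,2Q+1]$, so $t<4Q$. The absolute row sums of $\widetilde S-S$ are at most $6$. At this time, therefore, $|x_i|\ge x_0:=\tau^2/(16m)$.

Also, $\phi_k$ is a nonzero vector of nonnegative integers, so its mean is at least $1/m$. This gives $\bar y\ge\tau^2/(2m)$.

By convexity, the $i$th bracket in (8) is at least its value at $x_0$ or at $-x_0$. That value is
$$3\bar yx_0^2\pm x_0^3\ge2\bar yx_0^2\ge\frac{\tau^6}{256m^3}.$$
There are at least $N/(mM)$ damaged cliques. Their total contribution is at least $\tau^8/(128Mm^5)\ge\tau^9$. ∎

**Choice of the offset.** Let $\mu=1+h\lambda$, so that $M^{\lambda/2}\le\mu^Q\le M^\lambda$. Choose an integer constant $C_1\ge4$ such that $T_1=C_1Q$ satisfies $\mu^{T_1}\tau^{10}\ge2\Lambda^3$. Define
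$$s_0=-\gamma\Big(\tau^{10}+\sum_{t<T_1}\mu^{-t-1}f_t\Big).\tag{9}$$
Then $|s_0|\le\gamma\Lambda^2$. Below, exponents written $O(1)$ do not depend on $c_2$.

**The first $T_1$ steps.** Consider either run, including the permitted displacements. While it remains in $\Omega$, (4) gives
$$\theta_{t+1}=\theta_t-h\nabla A(\theta_t)+\xi_t,\qquad\|\xi_t\|\le2\gamma\Lambda,$$
$$\|\chi_{t+1}-\bar\chi_{t+1}\|\le(1+\beta\Lambda)\|\chi_t-\bar\chi_t\|+2\gamma\Lambda.$$
Thus $\|\chi_t-\bar\chi_t\|\le\gamma\Lambda^2<\nu$ for $t\le M^2$. All sign conditions persist, so the run stays in $\Omega$ as long as $\theta_t\in(-4,4)^3$.

Since $(1+Ch)^{T_1}=M^{O(1)}$, induction gives $\|\theta_t-\theta_*\|\le\gamma M^{O(1)}$ for $t\le T_1$. The function $A$ is a polynomial near $\theta_*$. Therefore
$$\theta_{t+1}-\theta_*=\big(I-h\nabla^2A(\theta_*)\big)(\theta_t-\theta_*)-\gamma\nabla_\theta J_{\rm pr}(\bar\Theta^t)+O(\gamma^2M^{O(1)}).$$
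Its $s$-component is $s_{t+1}=\mu s_t+\gamma\widetilde f_t+O(\gamma^2M^{O(1)})$. Unrolling and using (9),
$$\mu^{-T_1}s_{T_1}=\gamma\Big(\sum_{t<T_1}\mu^{-t-1}(\widetilde f_t-f_t)-\tau^{10}\Big)+O(\gamma^2M^{O(1)}).$$
Choose $c_2$ so that the error is at most $\gamma\tau^{10}/2$.

On the dense graph, the sum is zero. On the damaged graph, Lemma 4 shows that it is at least $\mu^{-4Q}\tau^9\ge2\tau^{10}$. Hence
$$s_{T_1}\le-\gamma\Lambda^3\ \text{ on the dense graph},\qquad s_{T_1}\ge\gamma\Lambda^3\ \text{ on the sparsifier}.$$

On the plane $s=0$, the matrix $I-h\nabla^2A(\theta_*)$ has norm at most $1$. So the component of $\theta_{T_1}-\theta_*$ in that plane has norm at most $\gamma\Lambda^2$. Taylor's theorem now gives, in both runs,
$$A_*-A(\theta_{T_1})\ge\lambda s_{T_1}^2/8\ge\lambda\gamma^2\Lambda^6/8.$$

**The remaining steps.** Since $\|\xi_t\|\le2\gamma\Lambda$ and $h\ge1/M$, Lemma 3 applies from time $T_1$. Applied inductively up to time $M^2$, it keeps $\theta_t$ in $[-3,3]^3$, and hence keeps the run in $\Omega$. Together with the bounds on $\chi_t$, this proves (A4). Assumptions (A1)–(A3) hold by construction.

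Both runs reach the conclusion of Lemma 3 by time $T_1+O(h^{-1}\log(1/\gamma))\le C_0Q$. From then on, $z$ is within $0.02$ of $(0,1,0)$ on the dense graph, and within $0.02$ of $(1,0,0)$ on the sparsifier.

The clock and probe outputs have total squared norm
$$\frac{2n}\eta(\beta J_{\rm cl}+\gamma J_{\rm pr})\le0.03^2\,\frac{hn}\eta.$$
Let $P_i=N^{-1/2}\mathbf1_{\text{switch }i}\,e_0^\top$. Since $N\kappa(h)^8=hn/\eta$, we obtain
$$\big\|\sqrt{\eta/(hn)}\,Z_t-P_2\big\|_F\le0.05,\qquad\big\|\sqrt{\eta/(hn)}\,\widetilde Z_t-P_1\big\|_F\le0.05.$$
After division by $hn/\eta$, the two Gram matrices are therefore within $0.11$ of $P_2P_2^\top$ and $P_1P_1^\top$. These two matrices have unit Frobenius norm and disjoint supports. Consequently,
$$\|Z_tZ_t^\top-\widetilde Z_t\widetilde Z_t^\top\|_F\ge(\sqrt2-0.22)\frac{hn}\eta>1.11\,\frac{hn}\eta\ge\max\{hn,\|Z_tZ_t^\top\|_F\}.\qquad∎$$
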